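# Aspiration-based Perturbed Learning Automata in Common-Interest Games: A Sharp Tremble Threshold for Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspiration-based perturbed learning automata (APLA) were designed to steer independent learners towards efficient equilibria. Their existing analysis sends the tremble probability $\lambda$ to zero before the step size $\epsilon$ and the reinforcement floor $h$. We ask how rare trembles may be before efficiency is lost. For slowly adapting aspirations, the answer is

$$\lambda_c=\exp\Big(-\frac{\pi^2}{6(n-1)\,\epsilon h}\Big).$$

Above this exponential scale, APLA selects the payoff-dominant equilibrium of every $n$-player game that has one, under small bounded measurement noise and without weak acyclicity. Below it, APLA selects the inefficient equilibrium of the $n$-player Stag-Hunt game, for every $n\ge3$. In particular, the usual order of limits is inefficient as soon as there are three players. We also show that the profiles protected by the aspiration mechanism are exactly the equilibria that are resilient to all coalitions. The constant comes from an entropy inequality: independent automata cannot avoid an action profile more cheaply than a single automaton that controls them all.

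**Keywords:** learning automata, aspiration, equilibrium selection, common-interest games, noisy observations, large deviations

## 1 Introduction

Agents that learn from their own utility measurements can be trapped at an equilibrium that all of them would prefer to leave. Chasparis [1] proposed APLA as a remedy. Each agent keeps a slowly moving aspiration level, and an action whose utility falls well short of that level receives only a minimal reinforcement $h$. For symmetric $2\times2$ coordination games, [1, Proposition 3] states that APLA selects the payoff-dominant equilibrium. For larger games, [1] gives a graph criterion but no general guarantee of efficiency.

That analysis takes $\lambda\downarrow0$ first, so that agents experiment one at a time. A strict equilibrium can then be left only if a lone agent persists with an unsatisfactory action. By [1, Lemma 7], this has probability about $\exp(-\pi^2/(6\epsilon h))$. At the values simulated in [1], $\epsilon=0.06$ and $h=\lambda=0.04$, this is about $e^{-685}$, whereas two agents tremble together once in $625$ steps.

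It is therefore natural to ask whether the rare-tremble limit predicts the right equilibrium, and how small $\lambda$ must be for it to apply. We show that it can predict the opposite of what happens at ordinary tremble rates, and we locate the transition.

Section 2 recalls the dynamics, and Section 3 reviews related work and lists the contributions. Section 4 introduces the games. Section 5 fixes terminology, and Section 6 estimates exit and entry times. Section 7 proves the efficiency theorem, and Section 8 proves its sharpness in the Stag-Hunt game. Section 9 concludes. Two longer proofs are given in the appendices.

**Notation:**

- $e_a$ is the unit vector of $a$, and $(s)_+=\max\{s,0\}$. A superscript $+$ marks the value after one step.
- $H(\cdot)$ is Shannon entropy, with natural logarithms.
- $\Lambda(S)=\int_0^S-\log(1-e^{-s})\,ds$, and $\eta=\Lambda(\infty)=\pi^2/6$.
- $p=\epsilon h$ is the smallest strategy step, and $\gamma=\epsilon\nu$ is the aspiration step.

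## 2 Aspiration-based Perturbed Learning Automata (APLA)

### 2.1 Algorithm

Agent $i\in\{1,\dots,n\}$ has a finite set $\mathcal A_i$ of at least two actions and a utility $u_i>0$ on $\mathcal A=\prod_i\mathcal A_i$. It holds a strategy $x_i$, which is a probability vector on $\mathcal A_i$, and an aspiration level $\rho_i$. Step $t$ transforms the state $z=(x,\rho)$ at time $t-1$ as follows.

1. **Action.** Independently of the others, agent $i$ *trembles* with probability $\lambda$ and draws $\alpha_i(t)$ uniformly. Otherwise it draws $\alpha_i(t)$ from $x_i$.
2. **Measurement.** It observes $\tilde u_i=u_i(\alpha(t))+\upsilon_i(t)$.
3. **Update.** With the aspiration factor $\phi_i=\max\{h,\ \tilde u_i-\zeta(\rho_i-\tilde u_i)_+\}$, it sets
$$x_i^+=x_i+\epsilon\phi_i\,(e_{\alpha_i(t)}-x_i),\qquad \rho_i^+=\rho_i+\epsilon\nu\,(\tilde u_i-\rho_i).$$

This is the algorithm of [1], where $h$ lies below all measurements. The noise takes values in $[-\bar\upsilon,\bar\upsilon]$. It is i.i.d. in time, and independent across agents and of the action draws. It need not be centered. We fix an upper bound $M$ for the measurements, and take $\rho_i\in[0,M]$ and $\epsilon\le1/(2M)$.

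The game, the noise laws and $\zeta>0$ are fixed. Unless stated otherwise, limits are taken along an arbitrary parameter sequence with the following property, and inequalities are asserted for all sufficiently late terms.

**Property 1 (Parameter regime).** $h\to0$, $\lambda\to0$, $\nu=O(h)$ and $\epsilon h=o(\nu)$.

This includes the choice $\nu=\epsilon$ of [1] whenever $\epsilon=O(h)$. It implies that $\epsilon\to0$, and that $1/\epsilon$ and $1/\nu$ are $o(1/p)$.

### 2.2 Motivation

The following heuristic explains the threshold. Leaving a payoff-dominant equilibrium takes one tremble and a long run of unsatisfactory plays, so it should happen at rate $\lambda e^{-\eta/p}$. Entering it takes at most $n$ simultaneous trembles, after which everybody is satisfied, so it should happen at rate at least $\lambda^n$. The two rates balance when $\lambda^{n-1}=e^{-\eta/p}$.

The difficulty is the exit rate. When one agent deviates, the others may be dissatisfied too. Several agents can therefore take turns in preventing the equilibrium from being reinforced. Repeated deviations also erode the aspiration levels. We must show that neither effect provides a cheaper exit.

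## 3 Related work and contributions

### 3.1 Related work

*Learning automata.* The rare-tremble reduction is developed in [4] without aspirations, and in [1, 2] for APLA. The product estimate (1) below, and with it the constant $\pi^2/6$ for one deviating agent, comes from that line of work. Our proofs use none of its theorems.

The closest earlier work is [3], which already uses simultaneous trembles to argue for payoff dominance. It treats a variant in which aspirations move *faster* than strategies, in a class of coordination games without noise. It gives no threshold.

*Other aspiration-based rules.* Win-stay, lose-shift learning is efficient in a class of coordination games [5]. Rules with internal moods maximize welfare over all profiles [6], or over Nash equilibria [7], in interdependent games with exact observations. Risk-sensitive best responses can select payoff-dominant equilibria of symmetric games [8]. These results concern other algorithms. APLA reinforces every action it plays, and has no explicit search mode.

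*Orders of limits.* It is known that mutation and population-size limits need not commute [9, 10], and that rare-mutation approximations may require exponentially small rates [11]. Our comparison of entry and exit times follows the logic of Ellison's radius–coradius theorem [12]. That theorem does not apply directly, because here the state space is continuous and the unperturbed chain changes along the limit.

### 3.2 Contributions

- **(C1)** We prove that APLA selects the payoff-dominant equilibrium of every $n$-player game that has one, when $\lambda$ is above the scale $\lambda_c$ (Theorem 1).
- **(C2)** We show that the escape exponent of a profile is $\pi^2/6$ if the profile is resilient, and $0$ otherwise (Theorem 2).
- **(C3)** We prove that the threshold is sharp for every $n\ge3$ (Theorem 3). Consequently the limits in $\lambda$ and $\epsilon$ do not commute (Corollary 2).

## 4 Resilient and Payoff-Dominant Equilibria

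**Definition 1 (Resilience and payoff dominance).** A profile $\alpha^*$ is *resilient* if
$$u_i(\beta)<u_i(\alpha^*)\quad\text{for all } i \text{ and all }\beta\in\mathcal A\text{ with }\beta_i\ne\alpha_i^*.$$
It is *payoff-dominant* if, in addition, it maximizes every $u_i$.

Resilience says that every member of every deviating coalition loses. It is the strict form of the strong resilience of Abraham, Dolev, Gonen and Halpern [13]. A resilient profile is a Pareto efficient strict Nash equilibrium, and a game has at most one.

Any profile that all agents strictly prefer to every other profile is payoff-dominant. An example is the unique optimum of an identical-interest game. Nothing is assumed about better replies elsewhere in the game.

Throughout, the aspiration factor is assumed to distinguish payoff levels from one another and from the noise.

**Property 2 (Tuning).** With $u_{\min}=\min_{i,\alpha}u_i(\alpha)$, we have $(1+2\zeta)\bar\upsilon<u_{\min}$, and
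$$(1+\zeta)(u_i(\beta)+\bar\upsilon)<\zeta\,(u_i(\alpha)-\bar\upsilon)\quad\text{whenever }u_i(\beta)<u_i(\alpha).$$

In any game this holds if $\zeta$ is large and then $\bar\upsilon$ is small. The noise does not have to vanish in the limit. For the Stag-Hunt game simulated in [1], with $\zeta=30$, it holds when $\bar\upsilon<1/61$.

## 5 Stochastic Stability Background

Sections 5 and 6 allow $n=1$.

### 5.1 Terminology and notation

The state is a weak-Feller Markov chain on a compact space, so it has an invariant probability measure $\mu$. Let $f(\alpha)=\mathbb P_\mu[\alpha(t)=\alpha]$ be the stationary frequency of $\alpha$. All statements about $f$ hold for every choice of $\mu$. We write $\tau(K)$ for the hitting time of a set $K$.

By Property 2, we can fix $\Delta\in(0,M)$ such that
$$m:=u_{\min}-(1+2\zeta)\bar\upsilon-3\zeta\Delta>0,$$
and such that $(1+\zeta)(u_i(\beta)+\bar\upsilon)\le\zeta(u_i(\alpha)-\bar\upsilon-3\Delta)$ whenever $u_i(\beta)<u_i(\alpha)$. Define the aspiration error and the *core* of a profile $\alpha$ by
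$$D_\alpha=\max_i\big(|\rho_i-u_i(\alpha)|-\bar\upsilon\big)_+,\qquad K(\alpha)=\{z:\ D_\alpha\le\Delta,\ x_{i\alpha_i}\ge1-h\ \ \forall i\}.$$

We always have $h\le\phi_i\le M$. When $\beta$ is played, the choice of $\Delta$ and the convexity of $D_\alpha$ give three further facts.

- **(F1)** If $u_i(\beta)<u_i(\alpha)$ and $\rho_i\ge u_i(\alpha)-\bar\upsilon-3\Delta$, then $\phi_i=h$.
- **(F2)** If $\rho_i\le u_i(\beta)+\bar\upsilon+3\Delta$, then $\phi_i\ge m$.
- **(F3)** $D_\alpha^+\le(1-\gamma)D_\alpha+\gamma M\,\mathbf 1\{\beta\ne\alpha\}$.

Finally, set
$$L_1=\Big\lceil\frac{\log(2M/\Delta)}{\gamma}\Big\rceil,\qquad L_2=\Big\lceil\frac{\log(1/h)}{\epsilon m}\Big\rceil,\qquad L=L_1+L_2 .$$
Then $L_2=o(1/p)$ and $L=o(p^{-2})$. If $\lambda h=o(\nu)$, then also $\lambda L=o(1/p)$.

### 5.2 Repeated play of one profile

Since $-\log(1-e^{-s})$ is decreasing, for $r\in(0,1)$ we have
$$\prod_{t=1}^{k}\big(1-(1-r)^t\big)\ \ge\ e^{-\Lambda(rk)/r}\ \ge\ e^{-\eta/r}.\tag{1}$$

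**Lemma 1 (Repetition).** *Fix a state $z$ and a profile $\beta$. Let $\tilde x_i=(1-\lambda)x_{i\beta_i}+\lambda/|\mathcal A_i|$. Then*
$$\mathbb P_z[\alpha(1)=\dots=\alpha(k)=\beta]\ge(1-\lambda)^{nk}\prod_i c_i,$$
*where for each agent we may use any of the following values that applies:*

- *(i) $c_i=\tilde x_i\,e^{-\Lambda(pk)/p}$, in all cases;*
- *(ii) $c_i=\tilde x_i\,e^{-\eta/(\epsilon m)}$, if $\rho_i\le u_i(\beta)+\bar\upsilon+3\Delta$;*
- *(iii) $c_i=e^{-2\delta/p}$, if $x_{i\beta_i}\ge1-\delta\ge1/2$.*

*After $L$ consecutive plays of $\beta$, the state lies in $K(\beta)$.*

*Proof.* Each play of $\beta$ multiplies $1-x_{i\beta_i}$ by at most $1-p$. The condition in (ii) is preserved by such plays, and under it the factor is at most $1-\epsilon m$, by (F2). At every step agent $i$ chooses $\beta_i$ with probability at least $(1-\lambda)x_{i\beta_i}$. Multiply these conditional probabilities, using (1) for (i) and (ii), and $1-s\ge e^{-2s}$ on $[0,1/2]$ for (iii).

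By (F3), $L_1$ plays give $D_\beta\le\Delta$. By (F2), $L_2$ further plays give $1-x_{i\beta_i}\le h$. ∎

## 6 Approximation of Exit and Entry Times

### 6.1 An entropy inequality

Consider $n$ independent *neutral automata*, which reinforce whatever they play with step $p$. Formally, $\hat y_i(0)=\delta\in(0,1)$. Given the past, the $\xi_i(t)$ are independent Bernoulli variables with means $\hat y_i(t-1)$, and
$$\hat y_i(t)=(1-p)\hat y_i(t-1)+p\,\xi_i(t).$$
We read $\xi_i=1$ as a deviation by agent $i$. Fix $S>0$ and let $T=\lceil S/p\rceil$. Let $N$ count the steps $t\le T$ at which nobody deviates.

**Lemma 2 (Cost of avoiding a profile).** *If $p\to0$ and $N_0=o(1/p)$, then*
$$\limsup\ p\log\mathbb P[N\le N_0]\ \le\ \int_0^S\log\big(1-(1-\delta)^ne^{-s}\big)\,ds.$$
*The right-hand side tends to $-\eta$ as $\delta\downarrow0$ and $S\uparrow\infty$.*

*Proof.* Let $Q$ be a positive probability vector and $Q'=(1-p)Q+p\,e_\xi$. Gibbs' inequality, applied twice, gives
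$$H(Q')\le-\sum Q'\log Q=(1-p)H(Q)-p\log Q(\xi),$$
$$H(Q')=-(1-p)\sum Q\log Q'-p\log Q'(\xi)\ge(1-p)H(Q)-p\log Q'(\xi).$$
For a sequence $Q_t=(1-p)Q_{t-1}+p\,e_{\xi(t)}$, summing over $t$ yields
$$-\sum_{t=1}^T\log Q_t(\xi(t))\ \le\ \Phi(Q)\ \le\ -\sum_{t=1}^T\log Q_{t-1}(\xi(t)),\tag{2}$$
where
$$\Phi(Q)=\frac1pH(Q_T)+\sum_{t=1}^{T-1}H(Q_t)-\frac{1-p}{p}H(Q_0).$$

Now fix a path $\xi(1),\dots,\xi(T)$ in $\{0,1\}^n$. Run this recursion on $\{0,1\}^n$, starting from the product measure $Q_0=\mathrm{Bernoulli}(\delta)^{\otimes n}$. The $i$th marginal $Q^i_t$ obeys the same recursion and equals $\mathrm{Bernoulli}(\hat y_i(t))$.

Entropy is subadditive, with equality at $t=0$, so $\sum_i\Phi(Q^i)\ge\Phi(Q)$. Apply the right half of (2) to each marginal and the left half to $Q$. This gives
$$\mathbb P[\text{path}]=\prod_{i,t}Q^i_{t-1}(\xi_i(t))\ \le\ \prod_tQ_t(\xi(t))=\prod_t\big[(1-p)Q_{t-1}(\xi(t))+p\big].$$

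Let $\omega\in(0,1)$. Multiply by $\omega^N$ and sum over $\xi(T),\xi(T-1),\dots,\xi(1)$ in turn. On every path $Q_{t-1}(0)\ge(1-\delta)^n(1-p)^{t-1}$, so
$$\mathbb E[\omega^N]\le\prod_{t=1}^T\Big[1+2^np-(1-\omega)(1-\delta)^n(1-p)^t\Big].$$
The logarithm of this product, multiplied by $p$, converges to $\int_0^S\log(1-(1-\omega)(1-\delta)^ne^{-s})\,ds$. Use $\mathbb P[N\le N_0]\le\omega^{-N_0}\mathbb E[\omega^N]$ and let $\omega\downarrow0$. The last claim follows by monotone convergence. ∎

The sequence $Q_t$ is the strategy of a single automaton that chooses whole profiles. The comparison shows that taking turns does not help: the exponent for $n$ agents is the exponent for one.

### 6.2 Exit and entry

Let $\alpha^*$ be resilient. Write $y_i=1-x_{i\alpha_i^*}$, $Y=\sum_iy_i$ and $D=D_{\alpha^*}$. For $\theta\in(0,1/2)$, let $\tau_\theta$ be the first time at which $D>3\Delta$ or $x_{i\alpha_i^*}<\theta$ for some $i$.

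**Proposition 1 (Exit).** *Assume only that $h,\nu,\lambda\to0$, in place of Property 1. For every $\sigma>0$ there are constants $\theta,c,C>0$ with the following property. Put $q=e^{-(\eta-\sigma)/p}+e^{-c/\gamma}$. Then, for all $z\in K(\alpha^*)$ and $t\ge0$,*
$$\mathbb P_z[\tau_\theta>t,\ \alpha(t+1)\ne\alpha^*]\le Y(0)(1-c\epsilon)^t+2n\lambda,\tag{3}$$
$$\mathbb P_z[\tau_\theta\le t]\le Cq\,(1/\epsilon+\lambda t).\tag{4}$$

*Proof.* See Appendix A. ∎

**Proposition 2 (Entry).** *Suppose that $\alpha^*$ is payoff-dominant, or that $\alpha^*$ is resilient and $\lambda h=o(\nu)$. Then*
$$\sup_z\mathbb E_z[\tau(K(\alpha^*))]\le\lambda^{-n}e^{o(1/p)}.$$

*Proof.* See Appendix B. ∎

## 7 Stochastic Stability of Resilient and Payoff-Dominant Equilibria

**Theorem 1 (Efficiency above the threshold).** *Let $n\ge2$ and assume Properties 1 and 2. Suppose that $\alpha^*$ is payoff-dominant, or that $\alpha^*$ is resilient and $\lambda h=o(\nu)$. Then $f(\alpha^*)\to1$ in each of the following cases:*

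- *(a) $\nu=o(h)$ and $\displaystyle\limsup\ \epsilon h\log\frac1\lambda<\frac{\pi^2}{6(n-1)}$;*
- *(b) $\displaystyle\epsilon h\log\frac1\lambda\to0$.*

*Proof.* Fix $\sigma'>0$ and let $t_1=\lceil\lambda^{-n}e^{\sigma'/p}\rceil$. Start the chain from $\mu$. By Proposition 2 and Markov's inequality, it visits $K(\alpha^*)$ by time $t_1$ with probability $1-o(1)$. Apply (3) and (4) from the first visit. This gives
$$1-f(\alpha^*)=\mathbb P_\mu[\alpha(t_1+1)\ne\alpha^*]\le o(1)+nh+2n\lambda+q\,\lambda^{1-n}e^{(\sigma'+o(1))/p}.$$

In case (a), $\gamma=o(p)$, so $q\le2e^{-(\eta-\sigma)/p}$. The last term vanishes if $\sigma+\sigma'<\eta-(n-1)\limsup p\log(1/\lambda)$.

In case (b), take $\sigma=1$. Since $\gamma=O(p)$, we have $q\le2e^{-c'/p}$ for some $c'>0$. Any $\sigma'<c'$ then works. ∎

Case (b) includes the scaling in which $\epsilon,\nu,h,\lambda$ are all of the same order, as they are in the simulations of [1].

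The next theorem shows that resilience is exactly the property that the aspiration mechanism detects. Start the chain at $x_i=e_{\alpha_i}$, $\rho_i=u_i(\alpha)$. Let $P_{\rm esc}(\alpha)$ be the probability that it reaches the core of another profile within $p^{-2}$ steps.

**Theorem 2 (Escape exponents).** *Assume Properties 1 and 2, $\nu=o(h)$, $\lambda h=o(\nu)$ and $\epsilon h\log(1/\lambda)\to0$. Then, for every game and every profile $\alpha$,*
$$-\epsilon h\log P_{\rm esc}(\alpha)\ \to\ \begin{cases}\pi^2/6&\text{if }\alpha\text{ is resilient},\\ 0&\text{otherwise.}\end{cases}$$

*Proof.* Both $\lambda$ and $(1-\lambda)^{nL}$ are $e^{-o(1/p)}$.

Let $\alpha$ be resilient. The core of another profile cannot be reached before $\tau_\theta$, so (4) gives $P_{\rm esc}\le e^{-(\eta-o(1))/p}$. For the matching lower bound, change the action of agent 1 and repeat the resulting profile $L$ times. Apply Lemma 1, with (i) for agent 1 and with (iii) and $\delta=0$ for the others.

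If $\alpha$ is not resilient, there is a profile $\beta$ for which
$$J=\{i:\ \beta_i\ne\alpha_i,\ u_i(\beta)\ge u_i(\alpha)\}$$
is nonempty. Fix $\delta\in(0,1/2)$ and let $k_0=\lceil\log(1/\delta)/(\epsilon m)\rceil$. Since $pk_0\to0$, Lemma 1(i) shows that $\beta$ is played $k_0$ times in a row with probability $e^{-o(1/p)}$. Meanwhile the aspiration levels move by at most $\gamma Mk_0=o(1)$.

By (F2), the agents in $J$ then have $x_{i\beta_i}\ge1-\delta$. Every other agent has either kept its action or is subject to (F1), so it has $x_{i\alpha_i}\ge1-pk_0\ge1-\delta$. By Lemma 1(iii), the profile $(\beta_J,\alpha_{-J})\neq\alpha$ is next played $L$ times with probability at least $e^{-(2n\delta+o(1))/p}$. This leads to its core. Let $\delta\downarrow0$. ∎

Selection does not require an exponentially long wait, because the step size can be held fixed.

**Corollary 1 (Polynomial entry, exponential holding).** *Assume Property 2 and let $\alpha^*$ be payoff-dominant. Fix $\epsilon$ and let $\lambda=\nu=h\to0$. From any state, $K(\alpha^*)$ is reached in expected time $O(h^{-n-1})$. There is $c'>0$ such that, from $K(\alpha^*)$, $\mathbb P[\alpha(t)\ne\alpha^*]=O(h)$ uniformly in $1\le t\le e^{c'/h}$.*

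*Proof.* Here $L=O(1/h)$. After any $L_1$ steps, $\rho_i\le u_i(\alpha^*)+\bar\upsilon+\Delta$ for all $i$. By Lemma 1(ii), the next $L$ steps lead to $K(\alpha^*)$ with probability at least a constant times $h^n$. Repeating this trial gives the first claim. The second follows from (3) and (4) with $\sigma=1$. ∎

## 8 Specialization to the $n$-Player Stag-Hunt Game

Each agent chooses $A$ or $B$. Action $B$ pays $d$. Action $A$ pays $a$ if everybody chooses $A$, and $b$ otherwise, where $a>d>b>0$. The game is weakly acyclic and has two strict equilibria, $\mathbf A=(A,\dots,A)$ and $\mathbf B=(B,\dots,B)$. The first is payoff-dominant, so Theorem 1 applies to it.

**Theorem 3 (Inefficiency below the threshold).** *Let $n\ge3$. Assume Properties 1 and 2, $\nu=o(h)$ and*
$$\liminf\ \epsilon h\log\frac1\lambda>\frac{\pi^2}{6(n-1)}.$$
*Then $f(\mathbf B)\to1$.*

*Proof.* Since $n\ge3$, we can fix $\kappa\in(\eta/(n-1),\eta)$ with $\lambda\le e^{-\kappa/p}$. Fix $\sigma>0$ with $2\sigma<\eta-\kappa$ and $\sigma<(n-1)\kappa-\eta$. In this proof $y_i=x_{iA}$, and
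$$K'=\{z:\ D_{\mathbf B}\le\Delta,\ y_i\le p\ \ \forall i\},\qquad t_2=\lceil\lambda^{-1}e^{(\eta+\sigma)/p}\rceil .$$
We realize the dynamics with independent uniform variables $U_i(t)$. An agent that does not tremble plays $A$ at step $t$ exactly when $U_i(t)<y_i(t-1)$.

*Step 1: from any state, $K'$ is reached by time $t_2$ with probability $1-o(1)$.* Let $R=\lceil1/\lambda\rceil$, which exceeds both $L_1$ and $\log(1/p)/(\epsilon m)$. Assign to agent 1 the window $(0,R]$ and the rate $r_1=p$. Assign to every other agent the window $(2R,3R]$ and the rate $r_i=\epsilon m$. Let $E_i$ be the following event:

- agent $i$ trembles to $B$ in its window, for the first time at some step $s$;
- for $1\le k\le4R$, it does not tremble at step $s+k$, and $U_i(s+k)\ge(1-r_i)^k$.

These events are independent. By (1),
$$\mathbb P[E_i]\ge\big(1-(1-\lambda/2)^R\big)(1-\lambda)^{4R}e^{-\eta/r_i},$$
so $\mathbb P[\bigcap_iE_i]\ge e^{-(\eta+o(1))/p}$.

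On this intersection, agent 1 plays $B$ throughout $[R,4R]$. All measurements in that period are at most $d+\bar\upsilon$, so $\rho_i\le d+\bar\upsilon+\Delta$ on $[2R,4R]$. By (F2) and induction, every other agent plays $B$ from its tremble until step $4R$. Thus $\mathbf B$ is played throughout $(3R,4R]$ with $\phi_i\ge m$, and the state at time $4R$ lies in $K'$.

Repeating the trial gives $\sup_z\mathbb E_z[\tau(K')]\le\lambda^{-1}e^{(\eta+o(1))/p}=o(t_2)$.

*Step 2: an isolated agent rarely plays $A$.* Until $\mathbf A$ is first played, the agents evolve as independent *solo chains*. These are one-agent APLA processes in which $A$ pays $b$ and $B$ pays $d$. In the solo game $B$ is payoff-dominant, so Propositions 1 and 2 apply with $n=1$. We claim that a solo chain started from a component of a state in $K'$ satisfies, for all $t\ge0$,
$$\mathbb P[A\text{ at step }t+1]\le\psi_t+r,\qquad\text{where }\psi_t=p(1-c\epsilon)^t,\quad r=3e^{-\kappa/p}.\tag{5}$$

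Let $t_1=\lceil\lambda^{-1}e^{\sigma/p}\rceil$. For $t\le2t_1$, (3) and (4) give the bound $\psi_t+2\lambda+e^{-(\eta-2\sigma-o(1))/p}$. This proves (5) in that range.

For $t>2t_1$, condition on the state at time $t-2t_1$. By Proposition 2, a block of $\lambda^{-1}e^{o(1/p)}$ steps reaches the core with probability at least $1/2$, from any state. Hence the probability of missing the core for $t_1$ steps is doubly exponentially small in $1/p$. Apply (3) and (4) from the hitting time. The transient term is at most $(1-c\epsilon)^{t_1}$, which is also doubly exponentially small. This proves (5).

*Step 3: an isolated agent rarely switches.* Write $y$ and $x=1-y$ for the weights of $A$ and $B$ in a solo chain. Given the state and the noise value, let $s_A$ and $s_B$ be the values of $\epsilon\phi$ for the two actions. Then $s_B\ge s_A\ge p$.

Without a tremble, the increment of $x$ has mean $xy(s_B-s_A)\ge0$ and second moment at least $p^2xy$. Hence
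$$\mathbb E[(x^+)^2-x^2\mid z]\ge(1-\lambda)p^2xy-\lambda,$$
and so $\sum_{t<t_2}\mathbb E[x(t)y(t)]\le2(1+\lambda t_2)/p^2$.

Let $w_{i,t}$ be the probability that solo chain $i$ plays $B$ at step $t$ and $A$ at step $t+1$. Playing $B$ lowers $y$. So, given the state at time $t-1$, this event has probability at most $(x+\lambda)(y+\lambda)\le xy+2\lambda$. Therefore
$$\sum_{t=1}^{t_2}w_{i,t}\le4(1+\lambda t_2)/p^2=e^{(\eta+\sigma+o(1))/p}.\tag{6}$$

*Step 4: conclusion.* Start in $K'$. If $\mathbf A$ is first played at step $t+1\ge2$, then some solo chain switches from $B$ to $A$ at that step while all the others play $A$. By independence and (5), the probability that $\mathbf A$ is played by step $t_2+1$ is at most
$$(p+\lambda)^n+\sum_i\sum_{t=1}^{t_2}w_{i,t}\,(\psi_t+r)^{n-1}.$$

For the terms with $\psi_t>r$, use $w_{i,t}\le2\psi_t$. They sum to at most $n(2p)^n/(c\epsilon)\to0$. By (6), the remaining terms sum to at most $n(2r)^{n-1}e^{(\eta+\sigma+o(1))/p}$, which vanishes by the choice of $\sigma$.

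Using (5) once more, we obtain
$$\sup_{z\in K'}\ \sup_{t\le t_2}\ \mathbb P_z[\alpha(t+1)\ne\mathbf B]\le o(1)+n(p+r)\to0.$$
Step 1 and the strong Markov property now give $1-f(\mathbf B)=\mathbb P_\mu[\alpha(t_2+1)\ne\mathbf B]\to0$. ∎

**Corollary 2 (The limits do not commute).** *In the Stag-Hunt game with $n\ge3$, under Property 2 and with $\nu=\epsilon$,*
$$\lim_{h\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \limsup_{\lambda\downarrow0}f(\mathbf A)=0,\qquad \lim_{h\downarrow0}\ \liminf_{\lambda\downarrow0}\ \liminf_{\epsilon\downarrow0}f(\mathbf A)=1 .$$

*Proof.* If the first statement failed, $f(\mathbf A)$ would stay bounded away from $0$ along a sequence with $h_k\to0$, $\epsilon_k\le h_k/k$ and $\lambda_k\le e^{-k/(\epsilon_kh_k)}$. This contradicts Theorem 3.

If the second failed, $f(\mathbf A)$ would stay bounded away from $1$ along a sequence with $h_k,\lambda_k\to0$, $\epsilon_k\le h_k$ and $\epsilon_k\log(1/\lambda_k)\to0$. This contradicts Theorem 1(b). ∎

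The first order of limits is the one used in [1]. Thus the efficiency conclusion of [1, Proposition 3] does not extend to three players in that order, however large $a$ is.

## 9 Conclusions

APLA selects the payoff-dominant equilibrium of any game that has one, provided that trembles are frequent enough to coincide. For $n\ge3$ and $\nu=o(h)$, the critical value of $\epsilon h\log(1/\lambda)$ is $\pi^2/(6(n-1))$. Within Property 2, it does not depend on the payoffs, the noise law or the slope $\zeta$. For a designer, this means that lowering $\lambda$ while holding the other parameters fixed can remove the benefit of aspirations.

We have not treated the critical window itself, games with several optimal profiles, or the exact constant when $\nu$ and $h$ are of the same order. For $n=2$ we prove sufficiency only.

## Appendix A: Proof of Proposition 1 (Exit)

Choose $\delta\in(0,1/4)$ and $S>0$ such that
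$$\int_0^S\log\big(1-(1-2\delta)^ne^{-s}\big)\,ds<-(\eta-\sigma).$$
Put $T=\lceil S/p\rceil$, $\theta=e^{-S}/2$, $\theta_1=(\theta/2)^n$ and $\tau=\tau_\theta$. Call a step an *error* if the profile played is not $\alpha^*$. At every step up to and including $\tau$, resilience, (F1) and (F2) give
$$y_i^+\le(1-p)y_i+p\,\mathbf 1\{\alpha_i\ne\alpha_i^*\},\qquad y_i^+\le(1-\epsilon m)y_i\ \text{ if }\alpha^*\text{ is played}.\tag{7}$$
Agent $i$ deviates with probability at most $y_i+\lambda$. The conditional probability $P^*$ of playing $\alpha^*$ satisfies
$$P^*\ge\theta_1,\qquad 1-P^*\le\min\{1,Y\}+n\lambda.\tag{8}$$

**Frequency of errors.** Let $c_1=m\theta_1/2$. For $h\le c_1$, before $\tau$,
$$\mathbb E[Y^+\mid z]\le Y-\epsilon m\theta_1Y+p(Y+n\lambda)\le(1-c_1\epsilon)Y+np\lambda .$$
Hence $\mathbb E[Y(t);\tau>t]\le Y(0)(1-c_1\epsilon)^t+n\lambda$. With (8), this proves (3) for any $c\le c_1$. Summing over time gives
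$$\mathbb E[\text{number of errors up to step }t\wedge\tau]\le n/(c_1\epsilon)+2n\lambda t.\tag{9}$$

We now show that every exit is preceded by an error that starts an event of small conditional probability.

**Exit through the strategies.** Suppose that $x_{i\alpha_i^*}(\tau)<\theta$ for some $i$. Let $s-1$ be the last time before $\tau$ at which $Y\le\delta/2$. Such a time exists, because $Y(0)\le nh$. Step $s$ is an error, and $Y(s)\le\delta/2+np\le\delta$.

By (7), all weights $x_{j\alpha_j^*}$ remain at least $(1-\delta)(1-p)^T\ge\theta$ up to time $(s+T)\wedge\tau$. Hence $\tau>s+T$.

During $(s,s+T]$, each play of $\alpha^*$ lowers $Y$ by at least $\epsilon m\delta/2$, and each error raises it by at most $np$. So the number of plays of $\alpha^*$ in this interval is at most
$$N_0=\frac{2(\delta+npT)}{\epsilon m\delta}=o(1/p).$$

For a deterministic time $s$, let $F_s$ be the event that $Y(s)\le\delta$, that $\tau>s+T$, and that $\alpha^*$ is played at most $N_0$ times in $(s,s+T]$. To bound its conditional probability, start neutral automata at time $s$ from the value $2\delta$. Drive the deviations of agent $i$ and of automaton $i$ by the same uniform variables.

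As long as $\hat y_i\ge y_i+\lambda$, the automaton deviates whenever the agent does. Then (7) gives $\hat y_i^+-y_i^+\ge(1-p)(\hat y_i-y_i)$. By induction, the gap stays at least $\delta(1-p)^T\ge\lambda$ up to time $(s+T)\wedge\tau$. So on $F_s$, each step at which no automaton deviates is a play of $\alpha^*$. Lemma 2 gives
$$\mathbb P[F_s\mid\text{history up to }s]\le e^{-(\eta-\sigma)/p}.$$

**Exit through the aspirations.** Suppose that $D(\tau)>3\Delta$. Let $s-1$ be the last time before $\tau$ at which $D\le\Delta$. By (F3), step $s$ is an error and $D(s)\le2\Delta$, so $s<\tau$. Put
$$W_s(t)=\#\{\text{errors in }(s,t]\}-\frac{\Delta}{M}(t-s).$$
Since $D>\Delta$ on $[s,\tau]$, summing (F3) gives $D(\tau)\le D(s)+\gamma MW_s(\tau)$. Hence $W_s(\tau)\ge\Delta/(\gamma M)$.

For a deterministic time $s$, let $F'_s$ be the event that $s<\tau<\infty$ and $W_s(\tau)\ge\Delta/(\gamma M)$. Define $c_0$ by $e^{2c_0}=1+\theta_1/2$, and let
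$$G(t)=\exp\Big(\frac{Y(t)}{\epsilon m}+c_0W_s(t)\Big).$$
Apart from the common factor $e^{-c_0\Delta/M}$, a play of $\alpha^*$ multiplies $G$ by at most $e^{-Y}$. An error multiplies it by at most $e^{nh/m+c_0}\le e^{2c_0}$. By (8) and $1-e^{-Y}\ge\min\{1,Y\}/2$,
$$\mathbb E[G^+/G\mid z]\le e^{-c_0\Delta/M}\Big[1-P^*(1-e^{-Y})+(1-P^*)\frac{\theta_1}2\Big]\le e^{-c_0\Delta/M}(1+n\lambda)\le1 .$$
Thus $G$, stopped at $\tau$, is a nonnegative supermartingale. Since $1/\epsilon=o(1/\gamma)$, the maximal inequality gives
$$\mathbb P[F'_s\mid\text{history up to }s]\le\exp\Big(\frac{n}{\epsilon m}-\frac{c_0\Delta}{\gamma M}\Big)\le e^{-c/\gamma},$$
where $c=\min\{c_1,\ c_0\Delta/(2M)\}$.

**Conclusion.** If $\tau\le t$, then some step $s\le t$ with $s<\tau$ is an error for which $F_s\cup F'_s$ occurs. Whether $s$ is an error with $s<\tau$ is determined by the history up to $s$. A union bound over $s$ shows that $\mathbb P_z[\tau\le t]$ is at most $q$ times the expectation in (9). This proves (4). ∎

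## Appendix B: Proof of Proposition 2 (Entry)

Fix a small $\delta>0$. We show that, from any state, $K(\alpha^*)$ is reached within $O(p^{-2})$ steps with probability at least
$$\lambda^ne^{-(4n\delta+o(1))/p}.\tag{10}$$
Repeating this trial and letting $\delta\downarrow0$ proves the proposition.

### B.1 The payoff-dominant case

After any $L_1$ steps, $\rho_i\le u_i(\alpha^*)+\bar\upsilon+\Delta$ for all $i$, and this remains true forever. By Lemma 1(ii), $\alpha^*$ is then played $L_2$ times with probability at least $\lambda^ne^{-o(1/p)}$. Afterwards $Y\le nh\le\delta$. It remains to keep $Y$ small while the aspiration levels rise.

Let $g>0$ be smaller than $m/2$ and than every gap $u_i(\alpha^*)-u_i(\beta)$ with $\beta_i\ne\alpha_i^*$. Above its floor, $\phi_i$ has slope at least one in $\tilde u_i$. At $\alpha^*$ it is at least $m$, by (F2). So, for a given noise value and $h\le m/2$, any deviation by agent $i$ is reinforced by at least $g$ less than $\alpha^*$ is.

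Let $\bar\phi_i\le M$ be the mean reinforcement at $\alpha^*$, and let $P^*$ be the conditional probability of playing $\alpha^*$. Then
$$\mathbb E[y_i^+-y_i\mid z]\le\epsilon(y_i+\lambda)(\bar\phi_i-g)-\epsilon P^*y_i\bar\phi_i\le\epsilon\big[\lambda M-y_i\big(g-M(1-P^*)\big)\big].$$
Put $\delta_0=g/(4M)$, and recall that $1-P^*\le Y+n\lambda$. While $Y\le\delta_0$, we obtain
$$\mathbb E[Y^+\mid z]\le(1-g\epsilon/2)Y+nM\epsilon\lambda.\tag{11}$$

Consider a block of $k_1=\lceil4/(g\epsilon)\rceil$ steps that starts with $Y\le\delta<\delta_0$. Call it *good* if it ends with $Y\le\delta$ and contains at most $\sqrt\delta\,k_1$ errors. Let $\tau_0$ be the first time at which $Y>\delta_0$. Optional stopping and iteration of (11) give
$$\mathbb P[\tau_0\le k_1]\le\delta/\delta_0+o(1),\qquad \mathbb E[Y(t);\tau_0>t]\le\delta(1-g\epsilon/2)^t+o(1).$$
In particular, the expected number of errors up to $k_1\wedge\tau_0$ is at most $(\delta+o(1))k_1$. By Markov's inequality, the block fails to be good with probability at most
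$$\delta/\delta_0+e^{-2}+\sqrt\delta+o(1),$$
which is below $1/2$ for small $\delta$.

Hence the next $\lceil L_1/k_1\rceil=O(1/\nu)$ blocks are all good with probability at least $2^{-O(1/\nu)}=e^{-o(1/p)}$. Since $\gamma k_1\to0$, (F3) then gives
$$D\le\frac\Delta2+\frac{\gamma M\sqrt\delta\,k_1}{1-(1-\gamma)^{k_1}}\le\frac\Delta2+2M\sqrt\delta\le\Delta$$
for small $\delta$. A further $L_2$ plays of $\alpha^*$ lead to $K(\alpha^*)$. By Lemma 1(iii), they have probability at least $e^{-(2n\delta+o(1))/p}$. This proves (10).

### B.2 The resilient case with $\lambda h=o(\nu)$

An agent may now aspire to more than $\alpha^*$ provides. We first replay the profiles that created such aspirations.

Let the chain run freely for $L_1$ steps. For each agent $j$, let $\beta^j$ maximize $u_j$ among the profiles played in those steps. Then
$$\rho_j(L_1)\le u_j(\beta^j)+\bar\upsilon+\Delta/2.$$
Call $j$ *demanding* if $\rho_j(L_1)>u_j(\alpha^*)+\bar\upsilon+\Delta$. In that case $u_j(\beta^j)>u_j(\alpha^*)$, so resilience forces $\beta^j_j=\alpha_j^*$.

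For each demanding $j$ in turn, require $\beta^j$ to be played $k_0=\lceil\log(1/\delta)/(\epsilon m)\rceil$ times. No tremble is needed for this. An action has weight at least $p$ just after it is played, and each later step multiplies its weight by at least $1-\epsilon M$. So every action involved retains weight at least
$$p(1-\epsilon M)^{L_1+nk_0}=p\,e^{-O(1/\nu)}=e^{-o(1/p)}.$$
Since $pk_0\to0$, Lemma 1(i) shows that all the replays occur with probability $e^{-o(1/p)}$.

During the replays, the aspiration levels move by at most $nk_0\gamma M=o(1)$. By (F2), a demanding agent ends its own replay with $y_j\le\delta$. By (F1), later replays add at most $nk_0p=o(1)$ to $y_j$. At the end, every demanding agent has $y_j\le2\delta$, and every other agent has $\rho_i\le u_i(\alpha^*)+\bar\upsilon+3\Delta$.

Finally, require $L$ plays of $\alpha^*$, which lead to $K(\alpha^*)$. Apply Lemma 1(iii) to the demanding agents and Lemma 1(ii) to the others. Since $\lambda L=o(1/p)$, this gives (10). ∎

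## References

[1] G. C. Chasparis. Aspiration-based perturbed learning automata in weakly-acyclic games with noisy utility measurements. arXiv:2511.18418, 2025 (revised 2026).

[2] G. C. Chasparis. Aspiration-based perturbed learning automata in games with noisy utility measurements. Part A: Stochastic stability in non-zero-sum games. arXiv:2511.11602, 2025.

[3] G. C. Chasparis. Aspiration-based perturbed learning automata. arXiv:1803.02751, 2018.

[4] G. C. Chasparis. Stochastic stability of perturbed learning automata in positive-utility games. *IEEE Trans. Automat. Control* 64, 2019.

[5] G. C. Chasparis, A. Arapostathis and J. S. Shamma. Aspiration learning in coordination games. *SIAM J. Control Optim.* 51, 2013.

[6] J. R. Marden, H. P. Young and L. Y. Pao. Achieving Pareto optimality through distributed learning. *SIAM J. Control Optim.* 52, 2014.

[7] B. S. R. Pradelski and H. P. Young. Learning efficient Nash equilibria in distributed systems. *Games Econom. Behav.* 75, 2012.

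[8] S. Mohammadi, X. Gao and K. Zhang. Entropic risk-sensitive evolutionary learning and equilibrium selection in coordination games. arXiv:2609.08677, 2026.

[9] K. Binmore and L. Samuelson. Muddling through: Noisy equilibrium selection. *J. Econom. Theory* 74, 1997.

[10] W. H. Sandholm. Orders of limits for stationary distributions, stochastic dominance, and stochastic stability. *Theoret. Econom.* 5, 2010.

[11] B. Wu, C. S. Gokhale, L. Wang and A. Traulsen. How small are small mutation rates? *J. Math. Biol.* 64, 2012.

[12] G. Ellison. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Rev. Econom. Stud.* 67, 2000.

[13] I. Abraham, D. Dolev, R. Gonen and J. Halpern. Distributed computing meets game theory: Robust mechanisms for rational secret sharing and multiparty computation. *Proc. PODC*, 2006.
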